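# A Sharp Data Threshold for Anchor Hidden Markov Models, and the Cost of Bigram Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor hidden Markov models can be estimated consistently from bigram counts. We ask how often each word must occur before its tags can be guessed better than chance, and whether bigram counts suffice at that point. For a large vocabulary of equally frequent words, we give an explicit threshold above which a polynomial-time algorithm succeeds. For two symmetric tags, no algorithm succeeds at or below it, provided a third of the words are anchors. In that setting, for sentences of three or more words, bigram counts attain the threshold if and only if the model is a Brown model. With four tags, a learner restricted to bigram counts can need arbitrarily many times more text.

## 1 Introduction

An anchor hidden Markov model (A-HMM) is an HMM in which every tag emits some word that no other tag emits. Stratos, Collins and Hsu (2016) learn such models by factorizing a matrix of word–context counts. Their construction allows a context window of any width, and their experiments use the two adjacent words. They also single out Brown models, in which all words are anchors.

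With infinite data, adjacent words determine a full-rank A-HMM whether or not it is a Brown model. In a real corpus, however, most words occur only a few times. We therefore let the vocabulary grow while the number of occurrences per word stays fixed. How large must this number be, and does reducing the text to bigram counts increase it?

The answer depends on a number $\rho$ computed from the transitions and the ambiguity of the lexicon. Suppose that there are $n$ words and $\alpha n$ sentences.

- If $\alpha\rho>1$, a polynomial-time algorithm beats chance, for any number of tags (Theorem 4.1).
- For two symmetric tags with at least a third of the words anchors, every algorithm fails if $\alpha\rho\le1$ (Theorem 5.1). This becomes false when anchors are rare (Proposition 5.2).
- In the same setting, with sentences of at least three words, any ambiguity makes the threshold for bigram counts strictly larger (Theorem 5.2).
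- With four tags, the ratio between the two thresholds is unbounded (Theorem 5.3).

For example, take two tags whose consecutive values have correlation $\lambda$. Let a fraction $p\ge1/3$ of the words be anchors and the rest be uninformative. As sentences get longer, the critical number of occurrences per word tends to
$$\frac{1-\lambda^2}{2p^2\lambda^2}.$$

Sections 2 and 3 fix the notation and the model. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 the relation to earlier work.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, and $\Delta^{m-1}$ for the probability simplex in $\mathbb R^m$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\otimes$ denote the Euclidean or operator norm, the Frobenius norm and the Kronecker product. Limits are taken as $n\to\infty$. The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change between occurrences.

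## 3 Anchor HMMs with a Large Vocabulary

**Definition 3.1.** Fix $m\ge2$ tags, a sentence length $\ell\ge2$, and a transition matrix $T$ with a positive stationary distribution $\pi$. Fix a distribution $\mu$ on $\Delta^{m-1}$ with finite support, rational weights, mean $\pi$, and positive weight on every vertex.

A *lexicon* assigns a vector $p_x\in\Delta^{m-1}$ to each word $x\in[n]$, with empirical distribution $\mu$. Here $n$ ranges over the integers for which this is possible. The lexicon defines an A-HMM $(\pi,T,O)$ with
$$O_{x,h}=\frac{p_x(h)}{n\pi_h}.$$
We draw the lexicon uniformly at random. The *corpus* consists of $M=\lfloor\alpha n\rfloor$ independent sentences $(X_1,\dots,X_\ell)$ from this model, whose tags $(H_1,\dots,H_\ell)$ are hidden.

Every word has probability $1/n$, so frequency reveals nothing about tags. A word occurs about $\alpha\ell$ times, and $p_x$ is the distribution of its tag. The anchors are the words for which $p_x$ is a vertex.

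**Definition 3.2.** A *tagger* maps a sentence to a sequence of labels in $[m]$. Consider the label and the true tag at a uniformly random position of a fresh sentence. The tagger's *advantage* is the total variation distance between their joint law and the product of their marginals. A learner *beats chance* if its expected advantage has positive lower limit, and *fails* if its expected advantage tends to zero.

When $\pi$ is uniform, the advantage is within a factor $m$ of the many-to-one accuracy minus $1/m$.

Choose $f:[m]\to\mathbb R^{m-1}$ with $\mathbf E_\pi f=0$ and $\mathbf E_\pi ff^\top=\mathrm{Id}$, and put $\phi_x=\sum_hp_x(h)f(h)$. Then
$$nO_{x,h}=1+\phi_x^\top f(h),\qquad \sum_x\phi_x=0. \tag{1}$$
We identify the lexicon with $\phi$. Up to constant factors, the advantage equals
$$\max_a\big\|\mathbf E[\mathbb 1(\text{label}=a)\,f(\text{tag})]\big\|. \tag{2}$$

Let $\Sigma=\frac1n\sum_x\phi_x\phi_x^\top$. The anchors make $\Sigma$ positive definite, and $\Sigma=\mathrm{Id}$ exactly for Brown models.

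**Definition 3.3.** For distinct $s,t\in[\ell]$, let $C_{st}=\Sigma^{1/2}\,\mathbf E[f(H_s)f(H_t)^\top]\,\Sigma^{1/2}$. Define
$$\rho=\Big\|\sum_{s\ne t}C_{st}\otimes C_{st}\Big\|.$$

**Definition 3.4.** A *symmetric two-tag model* has tags $\pm1$, uniform $\pi$, $f(h)=h$, and $\mathbf E[H_{t+1}\mid H_t]=\lambda H_t$ with $\lambda\ne0$. The numbers $\phi_x\in[-1,1]$ are distributed symmetrically about zero.

In this case, writing $\sigma^2=\Sigma$, we have
$$\rho=2\sigma^4\sum_{s<t}\lambda^{2(t-s)}. \tag{3}$$
Anchors have $\phi_x=\pm1$, so $\sigma^2$ is at least the fraction of anchors.

## 4 Tagging above the Threshold

We build a context matrix whose window is the whole sentence, and estimate a high power of its expectation without bias.

### 4.1 A Weighted Context Matrix

Let $e(x)\in\mathbb R^n$ be the indicator vector of $x$ minus the uniform distribution. Take $(m-1)\times(m-1)$ weight matrices $G_{st}$ with $G_{ts}=G_{st}^\top$. Sentence $i$ contributes the symmetric matrix
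$$W_i=\sum_{s\neq t}G_{st}\otimes e(X_{i,s})e(X_{i,t})^\top .$$

Let $U$ have rows $\phi_x^\top\Sigma^{-1/2}/\sqrt n$. Its columns are orthonormal and sum to zero, and its entries are $O(n^{-1/2})$. Throughout this section the lexicon is fixed. By (1),
$$\mathbf EW_i=\tfrac1n(\mathrm{Id}\otimes U)\,\Gamma\,(\mathrm{Id}\otimes U)^\top,\qquad \Gamma=\sum_{s\ne t}G_{st}\otimes C_{st}. \tag{4}$$

Put $\gamma=\|\Gamma\|$, $\beta=\|\sum_{s\neq t} G_{st}\otimes G_{st}\|$ and $\theta=\beta/(\alpha\gamma^2)$. The choice $G=C$ gives $\theta=1/(\alpha\rho)$.

### 4.2 A Second Moment Bound

A *walk* is a sequence $\mathbf i=(i_1,\dots,i_r)$ of distinct sentence indices. Write $W_{\mathbf i}=W_{i_1}\cdots W_{i_r}$, so that $\mathbf EW_{\mathbf i}=(\mathbf EW_1)^r$.

**Proposition 4.1.** *If $r=O(\log n)$ and $\theta^r\le n^{-2}$, then*
$$\sum_{\mathbf i,\mathbf i'}\big|\mathbf E\operatorname{tr}(W_{\mathbf i}W_{\mathbf i'}^\top)\big|\le K(\alpha\gamma)^{2r}.$$

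*Proof.* **Expansion.** Each walk has $r$ *slots*. Expanding the products assigns a pair $(s,t)$ to each slot. This selects two tokens of the slot's sentence, on which we place its entry and exit *ports*.

Join the exit port of each slot to the entry port of the next by a *link*. Also link the first entry ports of the two walks, and their last exit ports. The $2r$ slots now form a ring with $2r$ links. The corresponding term is the Frobenius inner product of the two products of weights, multiplied by a factor
$$\kappa(x,y)=e(x)^\top e(y)=\mathbb 1(x=y)-1/n$$
for each link, where $x,y$ are the words at its ends.

Let $k$ be the number of sentences used by both walks, and call their slots *shared*. Regard the links as a multigraph on tokens. A token carries at most one port from each walk, so the components are paths and cycles. Let $z$ be the number of cycles, counting loops and double edges. A port of a shared slot is a *defect* if its link lies in no cycle of length at most two. Let $b$ be the number of defects.

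**Shapes.** Call a sentence, and its slots, *special* if it has a defect or is first or last in either walk. There are at most $b+4$ special sentences. Deleting their slots cuts the walks into $O(b+1)$ intervals.

Both links at a shared, non-special slot are duplicated by the other walk. Hence each interval is of one of two kinds:

- *Single*: none of its slots is shared.
- *Double*: the other walk traverses it, forwards or backwards, through the same tokens, including the two boundary tokens in special sentences.

The *shape* of a term records the special slots, their pairs $(s,t)$, which of them share a sentence, and which intervals are paired and in which direction. It determines $k$, $z$ and $b$. There are at most $(Kr)^{K(b+1)}$ shapes with $b$ defects. Given the shape, there are at most $M^{2r-k}$ choices of sentences. The pairs $(s,t)$ are free on single intervals and on one copy of each double interval.

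**Contribution of a shape.** Condition on the special sentences. The intervals are then independent, counting each double interval once.

Consider a single interval with $j$ slots and boundary words $x,y$. Summing over its pairs and taking expectations gives the matrix
$$(\mathrm{Id}\otimes e(x))^\top(\mathbf EW_1)^j(\mathrm{Id}\otimes e(y)).$$
By (4), its norm is at most $K\gamma^jn^{-j-1}$.

For a double interval with $j$ slots, use $\kappa(x,y)^2\le\mathbb 1(x=y)+n^{-2}$. The joint law of two words in a sentence has uniform marginals and entries at most $K/n^2$. So the expected product of the $j+1$ squared link factors is at most
$$Kn^{-j-1}(1+1/n)^{j+1}\le Kn^{-j-1}.$$
The product of weights along the interval occurs once in each walk. Its squared Frobenius norm, summed over all choices of pairs, is
$$\operatorname{vec}(\mathrm{Id})^\top\Big(\sum G_{st}\otimes G_{st}\Big)^j\operatorname{vec}(\mathrm{Id})\le(m-1)\beta^j.$$

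The remaining $O(b+1)$ links join tokens of special sentences. Given the tags, these tokens are independent and satisfy $\mathbf E|\kappa(x,X)|\le K/n$ for every $x$. Delete one link from each of their cycles, using $|\kappa|\le1$, and integrate out leaves one at a time.

Overall, each link contributes $1/n$ and each cycle contributes $n$. By submultiplicativity of the Frobenius norm, a shape therefore contributes at most
$$K^{b+1}M^{2r-k}n^{z-2r}\gamma^{2(r-k)}\beta^k\le K^{b+1}(\alpha\gamma)^{2r}\,\theta^k\,n^{z-k}. \tag{5}$$

**Counting cycles.** Suppose $k>0$. Let $o\le2$ be the number of loops, and $u$ the number of maximal arcs of unshared slots on the ring. Of the $4k$ shared ports, $2u$ are linked to unshared slots. These are defects and lie on no cycle. A loop uses two ports, a double edge uses four, and a longer cycle uses at least six defects. Thus
$$z\le o+\frac{4k-b-2o}4+\frac{b-2u}6,$$
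which gives
$$z-k\le\frac{o-u}2-\frac{b-2u}{12}\le1-\frac b{12}. \tag{6}$$

**Summation.** We sum (5) over shapes, omitting the factor $(\alpha\gamma)^{2r}$.

If $k=0$, there are $O(1)$ shapes, each with $z=b=0$. If $k=r$, then by (6) the total is at most
$$n\theta^r\sum_{b\ge0}(Kr)^{K(b+1)}n^{-b/12}=o(1).$$

Now let $0<k<r$. Both walks have an unshared slot, so $u\ge\max(o,1)$. Since $b\ge2u$, (6) gives $z\le k$.

If $z<k$, then $z-k\le\min(-1,1-b/12)\le-b/24$. These shapes total at most $\sum_{b\ge2}(Kr)^{K(b+1)}n^{-b/24}=o(1)$.

If $z=k$, then $u=o$ and $b=2u$. Every arc of shared slots then contains a loop, and all other links inside it belong to double edges. Following these links from the loop shows that the walks share exactly a common prefix and a common suffix, one of which may be empty. There are $O(k)$ such shapes, each with $b\le4$, and $\sum_kk\theta^k<\infty$. ∎

### 4.3 The Learning Algorithm

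> **Walk-Tagger**
>
> **Input:** corpus, number of tags $m$, margin $\delta>0$
>
> 1. Draw the entries of $G_{st}$, $s<t$, independently from $\mathcal N(0,1)$. Set $r=\lceil2\log n/\log(1+\delta)\rceil$ and $q=r!/r^r$.
> 2. Color the sentences independently and uniformly with $r$ colors. Sum $W_{\mathbf i}/q$ over the walks that use every color. Let $Y$ be the average of this sum over $\lceil1/q\rceil$ independent colorings.
> 3. Pick a random column of $Y$, and a random one of its $m-1$ blocks of length $n$.
> 4. Sort the words by their entries in this block, and cut the list at a uniformly random place.
>
> **Output:** the tagger that labels each word by its side of the cut

*Figure 1: A learner that needs neither $T$ nor $\mu$.*

**Theorem 4.1.** *If $\alpha\rho\ge1+2\delta$, then **Walk-Tagger** runs in time polynomial in $n$ and beats chance.*

*Proof.* Fix a coloring, and let $V_a$ be the sum of the $W_i$ of color $a$. Step 2 is computed by the recursion $Y_S=\sum_{a\in S}Y_{S\setminus\{a\}}V_a$ over sets of colors, with $Y_\emptyset=\mathrm{Id}$. Both $2^r$ and $1/q\le e^r$ are polynomial in $n$.

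With probability at least $c$, the weights $G$ lie in a small neighborhood of $C$ on which $\theta\le1/(1+\delta)$ and the constants above are uniform. Fix such a $G$. We have $Y=\sum_{\mathbf i}w_{\mathbf i}W_{\mathbf i}$, where the $w_{\mathbf i}\ge0$ are independent of the corpus, $\mathbf Ew_{\mathbf i}=1$ and $\mathbf Ew_{\mathbf i}^2\le2$. Set $\hat Y=Y/(\alpha\gamma)^r$. Proposition 4.1 gives $\mathbf E\|\hat Y\|_F^2\le K$.

By (4), $\mathbf E\hat Y$ has a unit eigenvector $\xi$ in the range of $\mathrm{Id}\otimes U$, with eigenvalue $\pm(1-o(1))$. The entries of $\xi$ are $O(n^{-1/2})$, so a constant fraction of them have magnitude at least $c/\sqrt n$. By Markov's inequality, a constant fraction of the columns $y$ of $\sqrt n\,\hat Y$ then satisfy both
$$|\mathbf E\,\xi^\top y|\ge c\qquad\text{and}\qquad\mathbf E\|y\|^2\le K.$$
For such a column, the Paley–Zygmund and Markov inequalities give $|\xi^\top y|\ge c$ and $\|y\|\le K$ with probability at least $c$. So with probability at least $c$, the block $v$ chosen in step 3 has $\|v\|\le K$ and $|v^\top w|\ge c$ for some column $w$ of $U$.

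Clipping the entries of $v$ at $\pm L/\sqrt n$ changes $v^\top w$ by $O(1/L)$. Since $w$ sums to zero, the clipped inner product equals
$$\int_{-L/\sqrt n}^{L/\sqrt n}\ \sum_{x:\,v_x>\tau}w_x\ d\tau .$$
Taking $L$ to be a large constant shows that some cut $S$ has $|\sum_{x\in S}w_x|\ge c\sqrt n$. The same holds, with half the constant, for all cuts within $cn$ places of it. Each of these cuts has $\|\frac1n\sum_{x\in S}\phi_x\|\ge c$, and hence advantage at least $c$ by (2). Advantage is never negative, so the theorem follows. ∎

## 5 Lower Bounds

### 5.1 Overlap of Two Lexicons

Let $Q$ be the law under which all tokens are independent and uniform, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(Q)$. For two lexicons $\phi,\phi'$, let $\nu$ be the empirical distribution of the pairs $(\phi_x,\phi'_x)$. It is a coupling of $\mu$ with itself. Write $I(\nu)$ for its mutual information, and put $R=\frac1n\sum_x\phi_x\phi_x'^\top$.

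The likelihood ratio of one sentence with respect to $Q$ is $\psi_\phi=\mathbf E_H\prod_t(1+\phi_{X_t}^\top f(H_t))$. With $H'$ an independent copy of $H$, (1) gives
$$\langle\psi_\phi,\psi_{\phi'}\rangle=F(R):=\mathbf E\prod_{t=1}^\ell\big(1+f(H_t)^\top Rf(H'_t)\big). \tag{7}$$

**Proposition 5.1.** *Let $\mathcal D$ be a function of the corpus, with likelihood ratio $L_\phi$ with respect to $Q$. Suppose that $\langle L_\phi,L_{\phi'}\rangle\le e^{n\Psi(\nu)}$ for all large $n$, where*
$$\sup_{\nu:\ \|R\|_F\ge\zeta}\big(\Psi(\nu)-I(\nu)\big)<0\quad\text{for every }\zeta>0 .$$
*Then every learner that sees only $\mathcal D$ fails.*

*Proof.* For independent lexicons, the method of types shows that each of the polynomially many values of $\nu$ has probability at most $n^Ke^{-nI(\nu)}$. Let $L=\mathbf E_\phi L_\phi$ and
$$J=\mathbf E_{\phi,\phi'}\big[L_\phi L_{\phi'}\mathbb 1(\|R\|_F\ge\zeta)\big].$$
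Then $\mathbf E_QJ\to0$ and $J\le L^2$. Two independent draws from the posterior given $\mathcal D$ have $\|R\|_F\ge\zeta$ with probability $\mathbf E_Q[J/L]\le\mathbf E_Q\sqrt J\to0$. Thus $\mathbf E\|R\|_F^2\to0$ for such draws.

Fix a position $t$, a label $a$ and a coordinate $j$. Let $g$ be the indicator that the learned tagger outputs $a$ at position $t$. On a fresh sentence, $\mathbf E[g\,f_j(H_t)]=\langle g,\chi_\phi\rangle$, where $\chi_\phi$ is defined like $\psi_\phi$ with an extra factor $f_j(H_t)$.

As in (7), $\langle\chi_\phi,\chi_{\phi'}\rangle$ is a fixed polynomial in $R$, and it vanishes at $R=0$. By Cauchy–Schwarz,
$$\mathbf E\big[\langle g,\chi_\phi\rangle^2\mid\mathcal D\big]=\big\langle g\otimes g,\ \mathbf E[\chi_\phi\otimes\chi_\phi\mid\mathcal D]\big\rangle\le\mathbf E\big[\langle\chi_\phi,\chi_{\phi'}\rangle^2\mid\mathcal D\big]^{1/2}.$$
The right side tends to zero in expectation, and (2) completes the proof. ∎

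### 5.2 Learning from the Whole Text

**Theorem 5.1.** *Consider a symmetric two-tag model with $\sigma^2\ge1/3$, for instance one in which a third of the words are anchors. If $\alpha\rho\le1$, every learner fails. Hence beating chance is possible if and only if $\alpha\rho>1$, and is then possible in polynomial time.*

*Proof.* The sequence $S_t=H_tH'_t$ is a symmetric Markov chain with correlation $\lambda^2$. Products of an odd number of its terms have mean zero. For $t_1<\dots<t_{2j}$,
$$\mathbf E[S_{t_1}\cdots S_{t_{2j}}]=\prod_{i=1}^j\lambda^{2(t_{2i}-t_{2i-1})}.$$
Expanding (7) and using (3) therefore gives
$$1\le F(R)\le\prod_{s<t}\big(1+R^2\lambda^{2(t-s)}\big)\le\exp\Big(\frac{\rho R^2}{2\sigma^4}\Big), \tag{8}$$
and the last inequality is strict when $R\ne0$.

For a random word and $j\geq 1$,
$$\mathbf E\phi_x^{2j}\le\sigma^2\le3^{j-1}\sigma^{2j}\le(2j-1)!!\,\sigma^{2j}.$$
By symmetry, $\mathbf Ee^{t\phi_x}\le e^{t^2\sigma^2/2}$ for all $t$. Apply the variational formula for relative entropy to the law of $\phi_x$ given $\phi'_x$, with test function $t\phi_x\phi'_x$. Averaging gives $I(\nu)\ge tR-t^2\sigma^4/2$, and optimizing over $t$ gives
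$$I(\nu)\ge\frac{R^2}{2\sigma^4}. \tag{9}$$

By (8) and (9),
$$\rho^{-1}\log F(R)-I(\nu)<0\qquad\text{for all }\nu\ne\mu\otimes\mu. \tag{10}$$
The left side is continuous on the compact set of couplings. For the whole corpus, $\langle L_\phi,L_{\phi'}\rangle=F(R)^M$. So Proposition 5.1 applies with $\Psi=\rho^{-1}\log F$. The other direction is Theorem 4.1. ∎

The hypothesis on $\sigma^2$ cannot simply be dropped.

**Proposition 5.2.** *Fix $\lambda$ and $\ell$. In a symmetric two-tag model, let a fraction $p$ of the words be anchors, and let the others have $\phi_x=0$. If $p$ is small enough, exhaustive search beats chance for some $\alpha<1/\rho$.*

*Proof.* Choose the lexicon $\phi'$ maximizing $\lambda\sum_i\phi'_{X_{i,1}}\phi'_{X_{i,2}}$. For fixed $\phi'$, each term of the sum lies in $[-1,1]$, has mean $\lambda R^2$, and has variance at most $2p^2$. By Bernstein's inequality, the sum deviates from its mean by $M|\lambda|p^2/4$ with probability at most $2e^{-M\lambda^2p^2/70}$.

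There are at most $(2e/p)^{pn}$ lexicons, and the true one has $R=p$. So if $\alpha>70\log(2e/p)/(\lambda^2p)$, the maximizer has $R^2\ge p^2/2$ with probability tending to one. Labeling its anchors by $\phi'$ and the other words at random then beats chance. By (3), $1/\rho$ is of order $p^{-2}$, which exceeds this bound for small $p$. ∎

For arbitrary models we prove a weaker converse. Below the threshold, functions of low degree cannot strongly separate the corpus from noise. Say that a function of the corpus has *degree at most $D$* if it is a sum of functions of at most $D$ tokens each.

**Proposition 5.3.** *For any model with $\alpha\rho<1$, there are $c,K>0$ such that every $g$ of degree at most $cn$ satisfies $|\mathbf Eg|\le K(\mathbf E_Qg^2)^{1/2}$.*

*Proof.* We must bound the squared norm of the projection of $\mathbf E_\phi L_\phi$ onto degree $D$. Each factor $\phi_X^\top f(h)$ is centered under $Q$. So this squared norm is the expectation, over independent lexicons, of the part of the polynomial $F(R)^M$ of degree at most $D$.

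Put $Z=\Sigma^{-1/2}R\Sigma^{-1/2}$. The linear part of $F$ vanishes. Its quadratic part is $\frac12\sum_{s\ne t}\operatorname{tr}(Z^\top C_{st}ZC_{st}^\top)$, which has magnitude at most $\rho\|Z\|_F^2/2$. The truncated polynomial is thus bounded by
$$\exp\big(M\rho\|Z\|_F^2/2+KM\|Z\|_F^3\big).$$
Bessel's inequality gives $\|Z\|_F^2\le\chi^2$, the chi-squared divergence of $\nu$ from $\mu\otimes\mu$.

Choose $\eta>0$ with $\alpha\rho<1-2\eta$, and let $\mu$ have $k$ atoms. In a small neighborhood of $\mu\otimes\mu$, the truncated polynomial is at most $e^{(1-2\eta)n\chi^2/2}$. There, Stirling's formula bounds the probability of $\nu$ by $Kn^{-(k-1)^2/2}e^{-(1-\eta)n\chi^2/2}$. The product sums to $O(1)$, since $\nu$ ranges over a lattice of dimension $(k-1)^2$ and spacing $1/n$.

The remaining couplings have total probability $e^{-\Omega(n)}$. On them, the truncated polynomial is at most $\sum_{j\le D}\binom{\ell M}{j}K^j$. Their contribution vanishes if $D/n$ is a small enough constant. ∎

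### 5.3 Learning from Bigram Counts

A *bigram learner* sees only the number of sentences with $(X_t,X_{t+1})=(x,y)$, for every $t,x,y$. Its running time is unrestricted, and its tagger may use the whole test sentence. This covers every construction of Stratos et al. (2016) that uses adjacent-word contexts and no spelling features.

For lower bounds we give the learner more. Let $\mathcal D$ list all sentences with their first words removed. For each word $y$, let it also give the multiset of first words of the sentences whose second word is $y$. This determines the bigram counts.

Given two lexicons, define $m\times m$ matrices by
$$A_{h,h'}=\mathbf E\big[1+f(H_1)^\top Rf(H_1')\ \big|\ H_2=h,\ H_2'=h'\big],$$
$$B_{h,h'}=\mathbf E\Big[\prod_{t\ge3}\big(1+f(H_t)^\top Rf(H'_t)\big)\ \Big|\ H_2=h,\ H'_2=h'\Big],$$
$$N_y=\operatorname{diag}(p_y)\,B\,\operatorname{diag}(p'_y)\,A^\top .$$
These matrices have nonnegative entries, and $\frac1n\sum_y\operatorname{tr}N_y=F(R)$. Let $Z_k(N)$ be the sum of all monomials of degree $k$ in the eigenvalues of $N$.

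**Proposition 5.4.** *Let $k_y$ count the occurrences of $y$ among $M$ independent uniform words. For the data $\mathcal D$,*
$$\langle L_\phi,L_{\phi'}\rangle=\mathbf E\prod_yZ_{k_y}(N_y).$$

*Proof.* Group the sentences by their second word. Under $Q$ and given $\mathcal D$, the first words are arranged uniformly within each group. So the inner product is the expected product of two full likelihood ratios, the second evaluated after a uniform permutation of the first words in each group.

Condition on the second words. Consider a group of size $k$ with second word $y$ and permutation $\tau$. Summing over the tags in position two and averaging over the other words gives
$$\sum_{h,h'\in[m]^k}\ \prod_{i=1}^k p_y(h_i)\,B_{h_i,h_i'}\,p'_y(h'_i)\,A_{h_{\tau(i)},h'_i}=\prod_{\text{cycles }\mathcal C\text{ of }\tau}\operatorname{tr}N_y^{|\mathcal C|}.$$
The average over $\tau$ is $Z_k(N_y)$, by the standard expansion of complete symmetric polynomials in power sums. Different groups are conditionally independent. ∎

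#### 5.3.1 Brown Models and Two-Tag Models

**Theorem 5.2.**

*(a) For a Brown model with any number of tags, a polynomial-time bigram learner beats chance whenever $\alpha\rho>1$.*

*(b) Consider a symmetric two-tag model with $\sigma^2\ge1/3$ and $\ell\ge3$ that is not a Brown model. There is $\eta>0$ such that every bigram learner fails whenever $\alpha\rho\le1+\eta$.*

*Proof.* (a) In a Brown model the words form a Markov chain, so all corpora with the same bigram counts are equally likely. At each position and word, match incoming to outgoing bigrams uniformly at random, and then shuffle the resulting sentences. This produces a corpus with the original law, to which Theorem 4.1 applies.

(b) By Theorem 5.1 we may assume $1\le\alpha\rho\le2$. Here $A_{h,h'}=1+\lambda^2Rhh'$ and $B_{h,h'}=b_0+b_1hh'$. By the moments of $S$ computed above, $b_0\ge1$. Also $b_1$ is an odd polynomial in $R$ with nonnegative coefficients, whose linear coefficient is at least $\lambda^2$. Therefore
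$$\det N_y=(1-\phi_y^2)(1-\phi_y'^2)\,b_0b_1\lambda^2R\ \ge\ (1-\phi_y^2)(1-\phi_y'^2)\,\lambda^4R^2. \tag{11}$$

A nonnegative $2\times2$ matrix with nonnegative determinant has nonnegative eigenvalues. Hence
$$Z_k(N_y)\le(\operatorname{tr}N_y)^k,\qquad Z_2(N_y)=(\operatorname{tr}N_y)^2-\det N_y.$$
In particular, $\langle L_\phi,L_{\phi'}\rangle\le F(R)^M$ for every $\nu$.

Now let $\nu$ lie in a small open neighborhood $\mathcal V$ of $\mu\otimes\mu$. Then $R$ is small, so $\operatorname{tr}N_y\in[1/2,2]$ for all $y$. Since the model is not a Brown model, at least $cn$ words are ambiguous in both lexicons. By (11), each of them satisfies $Z_2(N_y)\le(\operatorname{tr}N_y)^2e^{-cR^2}$. Let $V$ count those with $k_y=2$. Proposition 5.4 gives
$$\langle L_\phi,L_{\phi'}\rangle\le F(R)^M\ \tilde{\mathbf E}\,e^{-cR^2V},$$
where under $\tilde{\mathbf E}$ the $M$ words are independent with probabilities $\operatorname{tr}N_y/(nF(R))$.

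These probabilities lie between $1/(4n)$ and $4/n$, so $\tilde{\mathbf E}V\ge cn$. Changing one word changes $V$ by at most two. The bounded differences inequality thus gives $\tilde{\mathbf E}e^{-tV}\le e^{-ctn+t^2M/2}$ for $t\ge0$. After shrinking $\mathcal V$, we obtain a constant $c_0>0$, uniform over $1\le\alpha\rho\le2$, with
$$\langle L_\phi,L_{\phi'}\rangle\le F(R)^Me^{-c_0nR^2}\qquad\text{on }\mathcal V.$$

Take $\Psi=\alpha\log F-c_0R^2$ on $\mathcal V$, and $\Psi=\alpha\log F$ elsewhere. On $\mathcal V$, (8) and (9) give
$$\Psi-I\le\Big(\frac{\eta}{2\sigma^4}-c_0\Big)R^2.$$
Off $\mathcal V$, (10) and compactness keep $\Psi-I$ below a negative constant when $\eta$ is small. So Proposition 5.1 applies for small enough $\eta$. ∎

#### 5.3.2 An Unbounded Gap

The loss becomes large when agreement passes through words that rarely display it. Let $\ell=3$, let the tags be pairs $(u,v)\in\{\pm1\}^2$, and let $f=(u,v,uv)$. A transition swaps $u$ and $v$ with probability $\lambda>0$, and otherwise draws a uniform tag. This $T$ has full rank.

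Let a fraction $\epsilon$ of the words be anchors, divided equally among the tags. The other words reveal only $u$, so they have $\phi_x=(\pm1,0,0)$ in equal numbers.

**Theorem 5.3.** *There are absolute constants $\lambda,c>0$ with the following property for every rational $\epsilon\in(0,1)$. A polynomial-time learner beats chance whenever $\alpha>1/(2\lambda^4)$, but every bigram learner fails whenever $\alpha\le c/\sqrt\epsilon$.*

*Proof.* We have $\Sigma=\operatorname{diag}(1,\epsilon,\epsilon)$ and $C_{13}=C_{31}=\lambda^2\Sigma$. The first diagonal entry of $\sum C_{st}\otimes C_{st}$ shows that $\rho\ge2\lambda^4$. Theorem 4.1 gives the first claim.

For the second claim, all implied constants are absolute and $\lambda$ is small. Write $I=I(\nu)$. Pinsker's inequality and Cauchy–Schwarz give
$$R_{11}^2\le2I,\qquad R_{jk}^2\le2\epsilon I\quad\text{for }(j,k)\ne(1,1). \tag{12}$$
Let $\Pi$ swap the first two coordinates, and put $D=\lambda^2\Pi R\Pi$. The chain is reversible, so $A_{h,h'}=B_{h,h'}=1+f(h)^\top Df(h')$.

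The eigenvalues $\omega_1(y)\ge\dots\ge\omega_4(y)$ of $N_y$ are the squared singular values of
$$\tilde A=\operatorname{diag}(p_y)^{1/2}A\operatorname{diag}(p_y')^{1/2}.$$
This matrix is within $3\|D\|_F$, in Frobenius norm, of a rank-one matrix of norm one. So $\omega_1\ge1/2$ and $\sum_{j\ge2}\omega_j\le9\|D\|_F^2$. The last quantity is both $O(\lambda^4)$ and $O(\lambda^4I)$. Summing geometric series gives, for every $k$,
$$Z_k(N_y)\le\omega_1^k\prod_{j\ge2}(1-\omega_j/\omega_1)^{-1}\le\omega_1(y)^k\,e^{O(\lambda^4I)}. \tag{13}$$

Put $a_y=\phi_y^\top D\phi'_y$. Every word satisfies $\omega_1(y)\le\|\tilde A\|_F^2=1+2a_y+O(I)$.

All but $2\epsilon n$ words are anchors in neither lexicon, and for these we can do better. Use the orthonormal bases $(1,v)$ of $L^2(p_y)$ and $(1,v')$ of $L^2(p'_y)$. In these bases $\tilde A$ becomes
$$\begin{pmatrix}1+a_y&b\\ b'&d\end{pmatrix},$$
where $a_y,b,b',d$ are all $O(\lambda^2)$. The first three involve only the first row and column of $D$, so by (12) they are also $O(\sqrt{\epsilon I})$. The first diagonal entry of $\tilde A\tilde A^\top$ is $1+2a_y+O(\epsilon I)$, and it exceeds the second by at least $1/2$. The off-diagonal entry is $O(\sqrt{\epsilon I})$. Hence $\omega_1(y)\le1+2a_y+O(\epsilon I)$.

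Finally, $\frac1n\sum_ya_y=\lambda^2\operatorname{tr}(R^\top\Pi R\Pi)$. This expression has no $R_{11}^2$ term, so it is $O(\sqrt\epsilon\,I)$ by (12). It follows that $\frac1n\sum_y\omega_1(y)\le1+O(\sqrt\epsilon\,I)$. Proposition 5.4 and (13) now give
$$\langle L_\phi,L_{\phi'}\rangle\le e^{O(n\lambda^4I)}\Big(\frac1n\sum_y\omega_1(y)\Big)^M\le\exp\big(K(\lambda^4+\alpha\sqrt\epsilon)\,nI\big).$$
For small $\lambda$ and $c$, this is at most $e^{nI/2}$. Since $I\ge\|R\|_F^2/18$ by (12), Proposition 5.1 applies. ∎

## 6 Related Work

### 6.1 Learning HMMs from Counts

Hsu et al. (2012) learn full-rank HMMs from trigrams. Stratos et al. (2016) show that bigrams suffice under the anchor condition, which generalizes the model of Brown et al. (1992). Huang, Fu and Sidiropoulos (2018) extend identifiability from pairs to sufficiently scattered emissions.

The closest work is that of Huang, Kakade, Kong and Valiant (2018). They recover low-rank bigram matrices from $O(n)$ samples, and show that $\Omega(n)$ observations are needed even to distinguish a two-state HMM from uniform noise. Theorem 5.1 finds the exact constant for tagging in the models it covers. Theorems 5.2 and 5.3 show that passing to bigram counts changes the constant.

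### 6.2 Detectability Thresholds

A symmetric two-tag Brown model with $\ell=2$ is essentially the two-community stochastic block model. There $\alpha\rho=1$ is the Kesten–Stigum threshold, established by Mossel et al. (2015, 2018) and Massoulié (2014).

Longer sentences act as ordered hyperedges. Liu et al. (2021) give efficient inference above the analogous threshold for a broad class of planted factor graphs with known parameters. Theorem 4.1 is an explicit instance of that phenomenon, with a direct proof and a learner that needs no model parameters. Its ingredients are self-avoiding walks with color coding (Alon et al., 1995; Hopkins and Steurer, 2017) and unbiased estimation of matrix powers from distinct samples (Kong and Valiant, 2017).

The main new results are Theorems 5.1–5.3. Converses for hypergraph block models depend delicately on the size of the hyperedges (Gu and Polyanskiy, 2023). Here the Markov structure gives (8) for every sentence length.

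Our second moment arguments follow Banks et al. (2016) and Perry et al. (2018). The sub-Gaussian step, and the constant $1/3$ for sparse signs, appear in the latter. Proposition 5.3 uses the low-degree method surveyed by Kunisky et al. (2019). We know of no earlier separation between the thresholds for a text and for its own bigram counts.

## 7 Conclusion

Brown models and other anchor HMMs differ when data are scarce. Bigram counts retain everything about the former, but can discard information that is needed to learn the latter.

Our results assume equally frequent words and concern only beating chance in expectation. The threshold is proved exact only for two symmetric tags with $\sigma^2\ge1/3$. For other models, Proposition 5.3 is evidence that it is the computational threshold, but not a proof. The exact threshold for bigram learners, and the effect of Zipfian frequencies, remain open.
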